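# Exponential Layers Attain the Degree-of-Freedom Bound for Planar Set Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

A multiset of $N$ vectors in $\mathbb R^D$ has $ND$ degrees of freedom, so a continuous injective sum pooling needs width $L\ge ND$. Wang et al. (2024) proved that their linear + power layer cannot meet this bound when $D\ge2$. We ask whether their linear + exponential (LE) layer can. For $N,D\ge2$, we show that an LE layer of width $ND$ is injective **if and only if $D=2$ and its weights, together with the origin, are distinct points of an ellipse or a parabola**. This lowers the known sufficient width of a one-layer planar encoder from $4N+1$ to the optimal $2N$. For $N\ge3$, the exponential is the only analytic activation that attains the bound. As an extension, we prove that an equally weighted mixture of $N$ Gaussians with arbitrary means and variances is determined by its first $2N$ moments, and that the minimax rate for estimating its parameters from $n$ samples is $n^{-1/(4N)}$.

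## 1 Introduction

Neural networks that act on unordered data usually obtain their invariance from pooling. The standard example is DeepSets (Zaheer et al., 2017), which writes a function of a multiset $X=\{x_1,\dots,x_N\}\subset\mathbb R^D$ as

$$f(X)=\rho(\Phi(X)),\qquad \Phi(X)=\sum_{i=1}^N\phi(x_i),\qquad \phi:\mathbb R^D\to\mathbb R^L. \tag{1}$$

A fixed continuous encoder $\phi$ can serve all continuous targets only if $\Phi$ is injective on multisets. Invariance of domain then forces $L\ge ND$. Even an encoder that depends on the target may need $L\ge(N-1)D$ (Syed et al., 2026).

Wang et al. (2024) obtained exact representations of polynomial width with two embedding layers. The LP layer takes the first $N$ powers of several linear forms, and the LE layer is

$$\phi(x)=\big(\exp(v_1^\top x),\dots,\exp(v_L^\top x)\big). \tag{2}$$

For $D\ge2$ they showed that LP needs $L\ge N(D+1)$, and they placed the minimal LE width between $ND$ and $N^4D^2$. Building on Dym and Gortler (2024), Amir et al. (2023) showed that $2ND+1$ generic neurons suffice for any analytic non-polynomial activation. These results leave open whether a layer of neurons can work with no redundancy.

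**Table 1.** Sufficient widths for injective sum pooling when $D=2$.

| Work | Encoder | Width |
|---|---|---|
| Classical | complex power sums (not a layer of neurons) | $2N$ |
| Tabaghi and Wang (2023) | not restricted to one layer | $4N$ |
| Wang et al. (2024) | LE layer | $O(N^4)$ |
| Amir et al. (2023) | one layer, generic weights | $4N+1$ |
| **This paper** | LE layer, explicit weights | $2N$ (optimal) |

**Our Contribution.** We determine when $L=ND$ is attained.

- We classify the injective LE layers of this width.
- For $N\ge3$ and $D\ge2$, we show that no other analytic activation attains it.
- We derive the optimal moment count and estimation rate for equally weighted Gaussian mixtures.

**Practical Implications.** Two feature channels can be pooled without loss or redundancy by the fixed weights $v_\ell=(\ell,\ell^2)$, $1\le\ell\le2N$. For $N\ge3$, weights drawn from a density fail at this width with probability one.

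## 2 Preliminaries

### 2.1 Notations and Problem Setup

We write $X\sim X'$ if two lists of $N$ points agree up to order, and give $\mathbb R^{N\times D}/\!\sim$ the quotient topology. An encoder is *injective* if $\Phi(X)=\Phi(X')$ implies $X\sim X'$. Set

$$E_X(v)=\sum_{i=1}^N\exp(v^\top x_i).$$

The LE layer samples $E_X$ at $v_1,\dots,v_L$. The sample $E_X(0)=N$ is known in advance.

Let $S(u)$ be the number of strict sign changes of $u:\mathbb R\to\mathbb R$, and let $G_\tau$ be the centered Gaussian density of variance $\tau$. We use three standard facts for piecewise continuous functions (see Karlin, 1968).

- **(V1)** If $u$ is bounded, then $S(u*G_\tau)\le S(u)$.
- **(V2)** If $u$ has Gaussian decay and is not zero almost everywhere, then $k\mapsto\int e^{ks}u(s)\,ds$ has at most $S(u)$ real zeros, counted with multiplicity.
- **(V3)** If $u_j\to u$ pointwise, then $S(u)\le\liminf S(u_j)$.

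### 2.2 The One-Dimensional Case

For $D=1$, any $N$ distinct nonzero weights suffice (cf. Steinig, 1971; Melánová et al., 2021). Indeed, let $X\not\sim X'$ and put

$$U(s)=\#\{i:x_i\le s\}-\#\{i:x_i'\le s\}.$$

Every interval on which $U\ne0$ uses at least two of the $2N$ unit jumps, so $S(U)\le N-1$. Since $E_X(k)-E_{X'}(k)=-k\int e^{ks}U(s)\,ds$, fact (V2) allows at most $N-1$ nonzero real zeros.

### 2.3 The Difficulty with Two Channels

In the plane, $E_X-E_{X'}$ typically vanishes along curves. Weights on a line through the origin see only one projection of $X$, and weights on two such lines lose the alignment between channels. We need a curve that meets the zero set at most $2N$ times for every pair $X\not\sim X'$. As in Section 2.2, the count will rely on the points having integer multiplicities.

## 3 Main Results

**Theorem 3.1 (The main result).** *Let $N,D\ge2$ and $L=ND$. The LE layer (2) is injective if and only if $D=2$ and $0,v_1,\dots,v_{2N}$ are distinct points of a nondegenerate ellipse or parabola.*

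*In that case $\Phi$ is a homeomorphism from $\mathbb R^{N\times2}/\!\sim$ onto an open set $\mathcal Z\subset\mathbb R^{2N}$. Hence every continuous permutation-invariant $f$ has the form (1) with $\rho:\mathcal Z\to\mathbb R$ continuous.*

For example, $N$ unordered pairs $(a_i,b_i)$ of positive numbers are determined by the $2N$ sums $\sum_i a_i^{\ell}b_i^{\ell^2}$, $1\le\ell\le2N$.

**Theorem 3.2 (Uniqueness of the activation).** *Let $N\ge3$, $D\ge2$, and let $\sigma:\mathbb R\to\mathbb R$ be real analytic. If some layer $\phi_\ell(x)=\sigma(w_\ell^\top x+b_\ell)$, $1\le\ell\le ND$, is injective, then $D=2$ and $\sigma(t)=ae^{ct}+d$ with $ac\ne0$.*

For these activations, biases only rescale and shift the features. The two theorems therefore classify all injective analytic layers of width $ND$ for $N\ge3$ and $D\ge2$. Sigmoid, tanh, softplus, SiLU and GELU are excluded. Remark 4.4 also excludes ReLU, leaky ReLU and ELU.

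**Comparison with Prior Results.** The real and imaginary parts of $z,\dots,z^N$ give a classical planar encoder of width $2N$, but for $N\ge2$ it is not a layer of neurons. Wang et al. expand these powers into $N(N+3)/2$ monomials in order to couple two positive channels. Theorem 3.1 does the same with $2N$ monomials. The argument of Amir et al. counts the dimension of the space of *pairs* of multisets, which produces their factor of two and treats all analytic non-polynomial activations alike.

## 4 Proof Outline

The proof has three steps. Details omitted here appear in the appendices.

1. We count zeros of $E_X-E_{X'}$ on a conic, which gives injectivity.
2. We show that an injective planar pooling of width $2N$ is open. This gives continuity of the inverse and a maximum principle.
3. We use the maximum principle to determine the weights and the activation.

Steps 1 and 2 hold for every $N\ge1$.

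### 4.1 Injectivity

Let $X\not\sim X'$ be planar multisets of size $N$, and let $e_1=(1,0)$.

**Lemma 4.1 (Parabola).** *The function $k\mapsto(E_X-E_{X'})(k,k^2/2)$ has at most $2N$ real zeros, counted with multiplicity.*

**Lemma 4.2 (Ellipse).** *The function $\omega\mapsto(E_X-E_{X'})(\omega-e_1)$ has at most $2N$ distinct zeros on the unit circle.*

Both lemmas treat the points as unit sources and sinks for a differential equation (Appendix A). The first refines the heat-flow argument of Kalai et al. (2010), in which each source adds up to two zeros to a density. We instead follow the distribution function *modulo one*, where each source adds a single crossing. The second counts level lines of a planar elliptic equation, in the tradition of Alessandrini (1987), and uses that each line carries an almost integer flux.

Every parabola or ellipse through the origin is the image of one of these two curves under an invertible matrix $M$. Since $E_X(Mv)=E_{M^\top X}(v)$, the lemmas apply to all of them. A collision $\Phi(X)=\Phi(X')$ would give the $2N+1$ zeros $0,v_1,\dots,v_{2N}$. This proves sufficiency in Theorem 3.1.

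### 4.2 Continuity and a Maximum Principle

**Lemma 4.3.** *Let $\phi:\mathbb R^2\to\mathbb R^{2N}$ be a continuous injective encoder.*

*(a) $\Phi$ is a homeomorphism onto an open set.*

*(b) No function $c^\top\phi$ with $c\ne0$ has a local extremum, even a non-strict one.*

*(c) If $\phi$ is $C^2$, then for each $x$ there are a nonzero positive semidefinite matrix $A$ and a vector $\xi$ such that*

$$\operatorname{tr}\big(A\nabla^2\phi_\ell(x)\big)=\xi^\top\nabla\phi_\ell(x)\quad\text{for all }\ell. \tag{3}$$

*Proof.* Passing from the complex roots of a monic polynomial to its coefficients identifies $\mathbb R^{N\times2}/\!\sim$ homeomorphically with $\mathbb R^{2N}$ (Ćurgus and Mascioni, 2006). Invariance of domain gives (a).

A local extremum of $c^\top\phi$ at $x$ would be a local extremum of the open map $c^\top\Phi$ at $\{x,\dots,x\}$. This proves (b).

By (b), the linear space $\{\nabla^2(c^\top\phi)(x):\nabla(c^\top\phi)(x)=0\}$ misses the open cone of positive definite matrices. By separation, it is orthogonal to a nonzero $A\succeq0$. The functional $c\mapsto\operatorname{tr}(A\nabla^2(c^\top\phi)(x))$ therefore factors through $c\mapsto\nabla(c^\top\phi)(x)$, which is (3). ∎

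Part (a) yields the continuous decoder $\rho=f\circ\Phi^{-1}$.

**Remark 4.4.** Let $N\ge3$ and let $\sigma$ be continuous and affine on a half-line. In a planar layer of width $2N$, at least $N$ features are locally affine far along one of two opposite generic directions. Three affine functions on the plane have a nontrivial constant combination. By (b), the layer is not injective.

### 4.3 Necessity

Higher dimensions are excluded by a standard topological argument in the style of Hopf (1940), included in Appendix B.

**Lemma 4.5.** *If $N\ge2$ and $D\ge3$, no continuous encoder of width $ND$ is injective.*

We also use the following observation.

**(Line test.)** If $N\ge2$, a continuous injective encoder cannot map a line into an affine line. Otherwise, moving two points along the first line would inject an open subset of $\mathbb R^2$ continuously into $\mathbb R$.

Now take an injective LE layer of width $ND$. Lemma 4.5 gives $D=2$. Lemma 4.3(b) shows that the weights are distinct and nonzero. At $x=0$, equation (3) reads $v_\ell^\top Av_\ell=\xi^\top v_\ell$. There are three cases.

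- If $A$ is positive definite, this equation defines an ellipse through the origin.
- If $A=aa^\top$ and $a,\xi$ are independent, it defines a parabola through the origin.
- If $A=aa^\top$ and $\xi=\lambda a$, then $a^\top v_\ell\in\{0,\lambda\}$. Each coordinate of $\phi(sa)$ is then $1$ or $e^{\lambda s}$, which violates the line test.

This completes the proof of Theorem 3.1. For a general activation, (3) becomes a functional equation for $\sigma'/\sigma''$. Appendix C analyzes it and proves Theorem 3.2.

## 5 Extensions

**Permutation Equivariance.** Continuous equivariant maps $f:\mathbb R^{N\times2}\to\mathbb R^N$ are exactly those for which $f(X)_i$ is one continuous function of $x_i$ and the multiset of remaining points (Wang et al., 2024). That multiset has pooling $\Phi(X)-\phi(x_i)$. Applying Sections 4.1 and 4.2 and the dimension bound to $N-1$ points gives the following.

**Corollary 5.1.** *Let $D=2$ and $N\ge2$. The least width of a fixed LE layer that represents every continuous equivariant map as $f(X)_i=\rho(x_i,\Phi(X))$, with $\rho$ continuous on its attained arguments, is $2N-2$.*

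In particular, the lower bound $ND$ does not carry over to the equivariant form.

**Gaussian Mixtures.** Let all the weights on the parabola merge at the origin. The limiting features are the heat polynomials

$$h_j(\mu,\tau)=\partial_k^j\exp(k\mu+k^2\tau/2)\big|_{k=0}.$$

For $\tau>0$, this is the $j$-th moment of $\mathcal N(\mu,\tau)$. For $X=\{(\mu_i,\tau_i)\}_{i=1}^N$, define

$$M(X)=\Big(\frac1N\sum_ih_j(\mu_i,\tau_i)\Big)_{j=1}^{2N},\qquad d(X,X')=\min_\pi\max_i\Big(|\mu_i-\mu'_{\pi(i)}|+|\tau_i-\tau'_{\pi(i)}|^{1/2}\Big),$$

where $\pi$ ranges over permutations.

**Theorem 5.2.** *Let $N\ge1$.*

*(a) $M$ is a homeomorphism from $\mathbb R^{N\times2}/\!\sim$ onto $\mathbb R^{2N}$. In particular, two equally weighted mixtures of $N$ univariate Gaussians with the same first $2N$ moments coincide.*

*(b) On each bounded set, $d(X,X')^{2N}\le C\|M(X)-M(X')\|$ for some constant $C$.*

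*(c) Let the parameters $(\mu_i,\tau_i)$ range over a compact rectangle in $\mathbb R\times(0,\infty)$ with nonempty interior. Given $n$ independent samples from $\frac1N\sum_i\mathcal N(\mu_i,\tau_i)$,*

$$\inf_{\hat X}\sup_X\mathbb E\,d(\hat X,X)\asymp n^{-1/(4N)},$$

*with constants depending on $N$ and the rectangle.*

The proof is in Appendix D. No genericity or separation is assumed, and fewer than $2N$ moments cannot suffice by dimension.

For arbitrary mixing weights, $4N-2$ moments suffice (Kalai et al., 2010; Moitra and Valiant, 2010). For known weights, Lindberg et al. (2021) bound the generic number of complex solutions of the first $2N$ moment equations by $(2N-1)!!\,N!$. Part (a) says that, for equal weights and any real data, exactly one solution is real up to order, although its variances need not be positive. Zhang and Zhang (2026) treat the comparison of a mixture with a single Gaussian.

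Manole and Ho (2020) proved (c) for $N=2$, up to logarithms, and showed that unequal weights give a slower rate. Wu and Yang (2020) obtained the exponent $1/(4N)$ when all components share one unknown variance.

## 6 Conclusion

An LE layer can represent planar multisets with one neuron per degree of freedom, precisely when its weights and the origin are distinct points of an ellipse or a parabola. For three or more points, no other analytic activation can do so.

**Limitations.** For $D\ge3$ we exclude width $ND$ but do not determine the minimal LE width. Theorem 3.2 does not cover $N=2$ or all non-analytic activations. We give no inversion algorithm, and the constants in Theorem 5.2 are not explicit.

## A Proofs for Injectivity

### A.1 The Parabola (Lemma 4.1)

List the points of $X$ and $X'$ together as $(\mu_j,\tau_j)$, with $\tau_1\ge\dots\ge\tau_{2N}$. Put $\epsilon_j=1$ for points of $X$ and $\epsilon_j=-1$ for points of $X'$. The function in question is

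$$F(k)=\sum_j\epsilon_je^{k\mu_j+k^2\tau_j/2}.$$

It is not identically zero: after equal terms are combined, the lexicographically largest surviving $(\tau_j,\mu_j)$ dominates as $k\to\infty$.

A common shift of the $\tau_j$ preserves the zeros, so assume $\tau_{2N}>0$. Define

$$U=\sum_j\epsilon_j\,\mathbf 1_{[\mu_j,\infty)}*G_{\tau_j}.$$

Since $\sum_j\epsilon_j=0$, this function has Gaussian decay, and $F(k)=-k\int e^{ks}U(s)\,ds$. By (V2), it suffices to prove $S(U)\le2N-1$.

**Claim.** $S(U-\theta)\le2N$ for every real $\theta$.

By (V3), we may assume that the $\tau_j$ are distinct. Set $\tau_{2N+1}=0$ and

$$u_0=0,\qquad u_j=\big(u_{j-1}+\epsilon_j\mathbf 1_{[\mu_j,\infty)}\big)*G_{\tau_j-\tau_{j+1}}.$$

Each $u_j$ is bounded and continuous, and $u_{2N}=U$. By (V3) again, we may assume $u_{j-1}(\mu_j)\notin\theta+\mathbb Z$ for all $j$. Count the crossings of all levels in $\theta+\mathbb Z$:

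$$C(u)=\sum_{m\in\mathbb Z}S(u-\theta-m).$$

Adding the step at $\mu_j$ leaves the count to its left unchanged. To its right, the step permutes the levels, so that count is also unchanged. The jump itself crosses exactly one level. Thus each step increases $C$ by one.

Convolution preserves constants, so by (V1) it does not increase any summand of $C$. Hence $S(U-\theta)\le C(U)\le2N$, proving the claim.

Suppose $S(U)\ge2N$. Choose $2N+1$ points at which $U$ alternates in sign. The first and last have the same sign, say positive. For small $\theta>0$, the function $U-\theta$ still alternates at these points and is negative near $\pm\infty$. Then $S(U-\theta)\ge2N+2$, contradicting the claim. ∎

### A.2 The Ellipse (Lemma 4.2)

After combining equal points, write

$$F(\omega)=\sum_j\epsilon_je^{(\omega-e_1)^\top p_j},\qquad\omega=(\cos\theta,\sin\theta).$$

The $p_j$ are distinct, the $\epsilon_j$ are nonzero integers with sum zero, and the positive $\epsilon_j$ sum to at most $N$. In particular $F(e_1)=0$.

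**Step 1: a flow with integer sources.** The modified Bessel function $K_0$ satisfies $(1-\Delta)K_0(|x|)=2\pi\delta_0$. Define

$$W(x)=\frac1{2\pi}\sum_j\epsilon_je^{-e_1^\top p_j}K_0(|x-p_j|),\qquad H=e^{-e_1^\top x}W,$$

$$J=-e^{2e_1^\top x}\nabla H=e^{e_1^\top x}(We_1-\nabla W).$$

Then

$$\operatorname{div}J=e^{e_1^\top x}(1-\Delta)W=\sum_j\epsilon_j\delta_{p_j}.$$

Also, $H$ tends to $+\infty$ at $p_j$ if $\epsilon_j>0$, and to $-\infty$ if $\epsilon_j<0$.

Both $K_0(r)$ and $-K_0'(r)$ are $\sqrt{\pi/(2r)}\,e^{-r}(1+O(1/r))$, and $|r\omega-p|=r-\omega^\top p+O(1/r)$. Therefore, uniformly in $\omega$,

$$W(r\omega)=\frac{e^{-r}}{\sqrt{8\pi r}}\big(F(\omega)+O(1/r)\big),\qquad\nabla W(r\omega)=\frac{e^{-r}}{\sqrt{8\pi r}}\big(-F(\omega)\omega+O(1/r)\big). \tag{4}$$

Since $|F(\omega)|\le C|\theta|$ for $|\theta|\le\pi$, we obtain

$$\eta(R):=\int_{|x|=R}|J|\le CR^{1/2}\int_{-\pi}^{\pi}e^{-R(1-\cos\theta)}\big(|\theta|+R^{-1}\big)\,d\theta=O(R^{-1/2}).$$

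**Step 2: $F$ has at most $2N$ cyclic sign changes.** Suppose $F$ alternates in sign at $\omega_1,\dots,\omega_{2m}$, listed in cyclic order. By (4), $H(r\omega_i)$ has the sign of $F(\omega_i)$ for all $r\ge r_0$, for some $r_0>\max_j|p_j|$.

Away from the poles, $H$ is analytic, nonconstant, and solves $\Delta H+2e_1^\top\nabla H=0$. At a critical point, its lowest nonconstant homogeneous Taylor term is therefore harmonic, so the critical point is isolated. Hence there is an annulus $r_1\le|x|\le r_2$, with $r_0\le r_1<r_2$, on which $|J|\ge c>0$. Choose $R>r_2$ with

$$\eta:=\eta(R)<\min\{c(r_2-r_1),\,1/(N+2)\}.$$

By Sard's theorem, choose a regular value $\delta$ of both $H$ and its restriction to $|x|=R$. Take it so close to zero that $H-\delta$ keeps the sign of $F(\omega_i)$ on each segment $[r_1,R]\,\omega_i$.

The set $\Gamma=\{H=\delta,\ |x|\le R\}$ consists of finitely many disjoint loops and arcs, with the arcs ending on $|x|=R$. Along $\Gamma$, the field $J$ is normal and points out of $\{H>\delta\}$. That region contains exactly the positive poles, so the divergence theorem gives

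$$\int_\Gamma|J|\le N+\eta. \tag{5}$$

The points $R\omega_i$ cut the circle into $2m$ intervals, each containing an odd number of arc endpoints. So at least $m$ arcs join two different intervals.

Such an arc cannot cross the radial segments, and must therefore cross the annulus. Its flux $\int|J|$ thus exceeds $\eta$. The arc also cuts the disc into two pieces, and the divergence theorem on one piece shows that its flux is within $\eta$ of an integer. That integer is positive, so the flux is at least $1-\eta$.

Now (5) gives $m(1-\eta)\le N+\eta$. Since $\eta<1/(N+2)$, we conclude that $m\le N$.

**Step 3: from sign changes to zeros.** View $\omega$ and $p_j$ as complex numbers. The identity $\omega^\top p_j=(\omega\bar p_j+p_j/\omega)/2$ extends $F$ holomorphically to $\mathbb C\setminus\{0\}$. Along a generic ray to infinity one term dominates. Thus $F\not\equiv0$, and $F$ has finitely many zeros on the circle.

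Suppose it has at least $2N+1$. Then $F$ has the same sign on at least $N+1$ of the complementary intervals. Exchanging $X$ and $X'$ if necessary, assume this sign is positive, and mark a point in each of these intervals.

Translate $X$ by $\lambda(1,\beta)$. The new difference has the sign of

$$q(\theta)+\lambda(\cos\theta-1+\beta\sin\theta),\qquad q(\theta)=\log\frac{E_X(\omega-e_1)}{E_{X'}(\omega-e_1)}.$$

Fix $\beta\ne0$ so small that the bracket is negative at every zero of $F$ other than $\theta=0$. Then take $\lambda>0$ so small that the expression stays positive at the marked points and $q'(0)+\lambda\beta\ne0$.

The expression is negative at every zero of $F$ other than $\theta=0$, and also at points arbitrarily close to $\theta=0$. It therefore takes a negative value between any two consecutive marked points. This gives at least $2N+2$ sign changes, contradicting Step 2 for the translated pair. ∎

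## B Proof of Lemma 4.5

Suppose $\Phi$ is injective. Let $o$ be a multiset with one double point and all other points simple, and put $m=(N-1)D$. Use the midpoint and half-difference of the nearby pair as coordinates, together with the other points. Then $o$ has a compact neighborhood $K\cong\bar B^m\times(\bar B^D/\pm)$.

Let $Z=\Phi(\bar B^m\times\{0\})$, and let $B$ be an open ball around $\Phi(o)$ that misses $\Phi(\partial K)$. Since $\dim Z=m\le ND-2$, the set $B\setminus Z$ is connected (Hurewicz and Wallman, 1941, Chapter IV). Its intersection with $\Phi(K)$ is nonempty and relatively closed, and is open by invariance of domain. Hence $B\subset\Phi(K)$, so $o$ has a Euclidean neighborhood.

However, $\mathbb R^D/\pm$ is the cone over $\mathbb{RP}^{D-1}$. The local homology at $o$ in degree $m+2$ is thus $H_1(\mathbb{RP}^{D-1})=\mathbb Z/2$, which is impossible in a manifold. ∎

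## C Proof of Theorem 3.2

Lemma 4.5 gives $D=2$. Write $t_\ell(x)=w_\ell^\top x+b_\ell$.

**Step 1: reductions.** By Lemma 4.3(b), all $w_\ell$ are nonzero, and $\sigma$ is strictly monotone and not affine.

No two weights are parallel. Otherwise one feature would locally be an analytic function of another. That function is either affine or somewhere strictly convex or concave, and subtracting a tangent line gives a local extremum.

Put $g=\sigma'/\sigma''$. On a disc where no $\sigma''(t_\ell)$ vanishes, (3) says that the linear system

$$w_\ell^\top Aw_\ell=g(t_\ell)\,\xi^\top w_\ell\qquad(1\le\ell\le2N)$$

has a nonzero solution $(A,\xi)$, with $A$ symmetric, at every point. Shrink the disc so that the system has constant rank, and choose a nowhere zero analytic solution. Semidefiniteness is no longer needed. We have $\xi\ne0$, since a nonzero binary quadratic form cannot vanish in three directions.

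Choose generic orthonormal coordinates $(s,y)$ centered in the disc, and shrink it again. Then $w_\ell=a_\ell(1,k_\ell)$ with $a_\ell\ne0$ and distinct $k_\ell$, and the second coordinate of $\xi$ never vanishes. Polynomial division gives

$$R(s,y,k):=\frac{(1,k)A(1,k)^\top}{(1,k)\,\xi}=\beta k+\alpha+\frac{\gamma}{k-\kappa},$$

with $\alpha,\beta,\gamma,\kappa$ analytic in $(s,y)$. The system becomes

$$(k_\ell-\kappa)\big(g(t_\ell)/a_\ell-\beta k_\ell-\alpha\big)=\gamma. \tag{6}$$

**Step 2: $g$ is rational.** Wherever $\kappa\ne k_\ell$, the function $R(s,y,k_\ell)=g(t_\ell)/a_\ell$ depends only on $s+k_\ell y$. Now

$$(k-\kappa)^2(\partial_y-k\partial_s)R$$

is a polynomial in $k$ of degree at most four. At each $(s,y)$ it has at least $2N-1\ge5$ roots, so it vanishes identically.

Expand $R=\sum_{j\ge0}c_jk^{1-j}$ at $k=\infty$, where $c_0=\beta$, $c_1=\alpha$ and $c_{j+2}=\gamma\kappa^j$. We obtain $\partial_sc_0=0$ and $\partial_sc_j=\partial_yc_{j-1}$. Hence $\partial_s^{j+1}c_j=0$.

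Restrict to $y=0$ from now on. Then $\beta$ is constant, $\alpha$ is affine, and $\gamma\kappa^j$ is a polynomial of degree at most $j+2$ for every $j\ge0$.

If $\gamma\equiv0$, equation (6) for an index with $k_\ell\ne\kappa(0)$ shows that $g$ is affine. Otherwise $\kappa$ is rational, and taking $j$ large shows that it has no complex pole and has degree at most one. In this case (6) gives, for every $\ell$,

$$\frac{g(a_\ell s+b_\ell)}{a_\ell}=\beta k_\ell+\alpha(s)+\frac{\gamma(s)}{k_\ell-\kappa(s)}. \tag{7}$$

These formulas for $g$ hold globally by analytic continuation.

**Step 3: two sources of collisions.** Suppose that, for some $t_0$, the number $(t_0-b_\ell)/a_\ell$ is an affine function of $k_\ell$. Equivalently, some point $x_0$ has $t_\ell(x_0)=t_0$ for all $\ell$. Then each of the following contradicts injectivity.

- **(i)** $1/a_\ell$ is also an affine function of $k_\ell$. Then some $z$ has $w_\ell^\top z=1$ for all $\ell$. All features agree on the line $x_0+\mathbb Rz$, which violates the line test.
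- **(ii)** $\sigma(t_0+t)-\sigma(t_0)$ is odd in $t$. Then $\phi(x_0+u)+\phi(x_0-u)$ does not depend on $u$.

**Step 4: $g$ is constant.** By Step 2, a nonconstant $g$ falls into one of three cases.

*Case 1: $\gamma\not\equiv0$ and $\kappa$ is nonconstant.* Put $s_\ell=\kappa^{-1}(k_\ell)$, which is affine in $k_\ell$. Some $\gamma(s_\ell)$ is nonzero, so (7) gives

$$g(t)=p(t-t_0)+q+\frac r{t-t_0},\qquad r\ne0.$$

Comparing poles and constant Laurent coefficients in (7), for every $\ell$, yields

$$\frac{t_0-b_\ell}{a_\ell}=s_\ell,\qquad\frac q{a_\ell}=\beta k_\ell+\alpha(s_\ell)-\frac{\gamma'(s_\ell)}{\kappa'}.$$

Both right sides are affine in $k_\ell$. If $q\ne0$, then (i) applies. If $q=0$, then $\sigma''/\sigma'$ is regular at $t_0$ and odd about it. So $\sigma'$ is even about $t_0$, and (ii) applies.

*Case 2: $\kappa$ is constant and $\deg\gamma=2$.* Then $g(t)=p(t-t_0)^2+q$ with $p\ne0$. The leading coefficients in (7) show that $1/a_\ell$ is a fixed multiple of $k_\ell-\kappa$. The number $(t_0-b_\ell)/a_\ell$ is the critical point of $\gamma(s)+(k_\ell-\kappa)\alpha(s)$, which is affine in $k_\ell$. So (i) applies.

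*Case 3: $g$ is affine and nonconstant.* Integration, analyticity and monotonicity give $\sigma(t)=a(t-t_0)^m+d$ with $m\ge3$ odd. If the lines $t_\ell=t_0$ are concurrent, (ii) applies.

Otherwise three of them, say the first three, bound a triangle. There are then nonzero $\lambda_\ell$ with $\sum_{\ell=1}^3\lambda_\ell(t_\ell-t_0)\equiv3$. By convexity, $\sum_{\ell=1}^3\lambda_\ell^m(t_\ell-t_0)^m$ has a local minimum at the point where all three $\lambda_\ell(t_\ell-t_0)$ equal one. This contradicts Lemma 4.3(b).

Thus $\sigma'/\sigma''$ is a nonzero constant, and $\sigma(t)=ae^{ct}+d$ with $ac\neq0$. ∎

## D Proof of Theorem 5.2

For $p=(\mu,\tau)$, put $\mathcal E_p(k)=e^{k\mu+k^2\tau/2}$ and call $|\mu|+|\tau|^{1/2}$ the *size* of $p$. *Dilation* by $\lambda>0$ sends $p$ to $(\lambda\mu,\lambda^2\tau)$ and multiplies $h_j$ by $\lambda^j$. For a pair $X,X'$, write $F=\sum_i(\mathcal E_{x_i}-\mathcal E_{x_i'})$.

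### D.1 Bijectivity

If $M(X)=M(X')$, then $F$ vanishes at zero to order at least $2N+1$. Lemma 4.1 gives $X\sim X'$. By Lemma 4.3(a), $M$ is a homeomorphism onto an open set. This set contains zero and is invariant under $(z_j)\mapsto(\lambda^jz_j)$, so it is all of $\mathbb R^{2N}$. ∎

### D.2 Stability

**Lemma D.1.** *Let the points $p_i=(\mu_i,\tau_i)$ be distinct, and let $n_i\ge1$ with $\sum_in_i=N$. Let $Q_i$ be real polynomials, not all zero, with $\deg Q_i<2n_i$. Then $\sum_iQ_i\mathcal E_{p_i}$ has at most $2N-1$ real zeros, counted with multiplicity.*

*Proof.* Discard the zero polynomials and shift the $\tau_i$ to be positive. As in A.1, the sum is not identically zero. It equals $\int e^{ks}V(s)\,ds$ for

$$V(s)=\sum_iQ_i(-\partial_s)G_{\tau_i}(s-\mu_i).$$

By (V2), it suffices to show $S(V)\le2N-1$.

By (V3), assume $\tau_1>\dots>\tau_m>\tau_{m+1}:=0$. Then $V=V_m$, where

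$$V_0=0,\qquad V_i=\big(V_{i-1}+Q_i(-\partial_s)\delta_{\mu_i}\big)*G_{\tau_i-\tau_{i+1}}.$$

For $i\ge2$, the function $V_{i-1}$ is analytic and nonzero. Perturbing the $\mu_i$ in turn, we may assume $V_{i-1}(\mu_i)\ne0$.

On a short interval around $\mu_i$, replace $V_{i-1}$ by a step function with $2n_i$ steps that approximates $Q_i(-\partial_s)\delta_{\mu_i}$ by finite differences. For $i=1$, this creates at most $2n_1-1$ sign changes. For $i\ge2$, it adds at most $2n_i+1$. The number added is even, because the signs on the two sides agree, so it is at most $2n_i$.

Convolve and shrink the interval. The result converges pointwise to $V_i$, so (V1) and (V3) give $S(V)\le2N-1$ by induction. ∎

We prove (b) by splitting nearby multisets into clusters, a device also used by Heinrich and Kahn (2018). Let $\|F\|$ be the maximum of $|F|$ on the complex unit disc. Let $T_NF$ be the Taylor polynomial of degree $2N$ at zero, and let $[F]_N$ be the largest absolute value of its coefficients. We show by induction on $N$ that, on bounded sets,

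$$d(X,X')^{2N}+\|F\|\le C[F]_N. \tag{8}$$

This implies (b).

**Scaling.** Dilation by $\lambda\le1$ replaces $F(k)$ by $F(\lambda k)$. It multiplies $d^{2N}$ by $\lambda^{2N}$, and $[F]_N$ by at least $\lambda^{2N}$. By the Schwarz lemma, it multiplies $\|F-T_NF\|$ by at most $\lambda^{2N+1}$. So if a pair satisfies (8), its dilate satisfies

$$d^{2N}\le C[F]_N,\qquad\|F-T_NF\|\le(C+2N)\lambda[F]_N. \tag{9}$$

In particular, the dilate satisfies (8) with a constant independent of $\lambda$.

A common bounded translation multiplies $F$ by some $\mathcal E_p$, which changes $\|F\|$ and $[F]_N$ by bounded factors. It therefore suffices to prove (8) on the compact family of pairs with $x_1=0$ and a fixed positive maximum point size. We argue near each pair $(X_0,X_0')$ of this family.

**Local estimate.** If $X_0\not\sim X_0'$, then $[F]_N$ is bounded below nearby, by (a). For $N=1$ this is the only case, which starts the induction.

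If $X_0\sim X_0'$, this multiset has at least two distinct points $p_i$, with multiplicities $n_i<N$. A nearby pair splits into clusters within a small distance $\lambda$ of the $p_i$. Thus $F=\sum_i\mathcal E_{p_i}F_i$, where $F_i$ belongs to the $i$-th pair of clusters recentered at zero, and $F_i(0)=0$.

Put $\Delta=\max_i[F_i]_{n_i}$. The induction hypothesis for points of size at most one, together with (9), gives

$$d(X,X')^{2N}+\|F\|\le C\Delta,\qquad\Big\|F-\sum_i\mathcal E_{p_i}T_{n_i}F_i\Big\|\le C\lambda\Delta.$$

Apply Lemma D.1 with $Q_i=T_{n_i}F_i/k$. It shows that the linear map from the coefficients of the $Q_i$ to $T_N(k\sum_iQ_i\mathcal E_{p_i})$ is injective. Hence $[\sum_i\mathcal E_{p_i}T_{n_i}F_i]_N\ge c\Delta$, with $c>0$ depending only on $X_0$.

Cauchy's estimate gives $[\,\cdot\,]_N\le\|\cdot\|$. For small $\lambda$ we obtain $[F]_N\ge c\Delta/2$, which proves (8). ∎

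### D.3 The Minimax Rate

**Upper bound.** Let $\hat m$ be the vector of the first $2N$ empirical moments, and let $\hat X$ minimize $\|M(\hat X)-\hat m\|$ over the parameter set. Then $\|M(\hat X)-M(X)\|\le2\|\hat m-M(X)\|$, and the right side has expectation $O(n^{-1/2})$ uniformly in $X$. Part (b) and Jensen's inequality give $\mathbb E\,d(\hat X,X)=O(n^{-1/(4N)})$.

**Lower bound.** By (a), choose $Y$ with $M(Y)=(0,\dots,0,1)$, and put $m_j=\frac1N\sum_ih_j(y_i)$. Cauchy's estimate on $|k|=\sqrt j$ gives $|m_j|\le C^j\sqrt{j!}$.

Fix an interior parameter $(\mu_0,\tau_0)$. Let $P_\lambda$ be the mixture obtained by dilating $Y$ by $\lambda$ and translating by $(\mu_0,\tau_0)$, so that $P_0=\mathcal N(\mu_0,\tau_0)$. For small $\lambda$, the likelihood ratio lies in $L^2(P_0)$, and its Hermite expansion gives

$$\chi^2(P_\lambda\,\|\,P_0)=\sum_{j\ge2N}\frac{\lambda^{2j}m_j^2}{j!\,\tau_0^j}=O(\lambda^{4N}).$$

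The parameters of $P_\lambda$ and $P_0$ are at $d$-distance $c\lambda$ with $c>0$. Take $\lambda$ to be a small multiple of $n^{-1/(4N)}$. The laws of the two $n$-samples are then at total variation distance at most $1/2$, and Le Cam's two-point inequality gives the lower bound. ∎
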